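# Solutions of Variation Regularization Are Wasserstein Distributionally Robust

Claude

*Autonomous unpublished manuscript*

Wasserstein distributionally robust optimization (DRO) agrees with variation regularization to first order in the radius. This is the usual reason for training with a gradient penalty instead of an adversary, but in high dimension the agreement can fail by an exponential factor at any fixed radius. We prove that it does not fail at *solutions* of the regularized problem. For log-concave data, every such solution satisfies a two-sided comparison between its Wasserstein regularizer and its variation, for every radius, norm and Wasserstein order. The constants are independent of the dimension, and no smoothness is assumed. Consequently, every local minimizer over measurable predictors is certified by its own objective value, and every global minimizer solves Wasserstein DRO up to a constant factor in excess loss, which is 7/2 for binary classification. We extend the theory to general smooth densities, including arbitrary data sets with Gaussian noise added, and to all iterates of proximal training.

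## 1. Introduction

In Wasserstein DRO, a decision is judged by its worst expected loss over the distributions near a nominal distribution $\mathbb Q$:

$$\min_{f\in\mathcal F}\ \sup_{\mathbb P:\,W_p(\mathbb P,\mathbb Q)\le\rho}\mathbb E_{\mathbb P}[f].\tag{P}$$

Gao, Chen and Kleywegt [16] showed that for small $\rho$ this objective is close to that of the variation regularization problem

$$\min_{f\in\mathcal F}\ \mathbb E_{\mathbb Q}[f]+\rho\,\mathcal V(f).\tag{V}$$

Depending on $p$, the variation $\mathcal V$ is a total variation, a gradient norm or a Lipschitz norm. Their theory explains why solving (P) regularizes.

In practice the connection is often used in the other direction: one solves (V), which has no inner maximization, and hopes that the solution is robust. The expansion does not justify this. Its remainder depends on the curvature and the kinks of $f$, on which (V) imposes no bound. Models with small gradients can indeed be easy to attack [4].

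In this paper we show that the optimality condition of the regularized problem supplies the missing control. We call $f$ **$\Lambda$-minimal** if changing it by $\epsilon$ in $\mathcal L^1(\mathbb Q)$ lowers its variation by at most $\Lambda\epsilon$ (Definition 2). Minimizers of a variation-regularized Lipschitz risk have this property, whatever the labels are. Our results are as follows.

(I) If $\mathbb Q$ is log-concave and $f$ is $\Lambda$-minimal, then the gap $\mathcal R$ between the robust and nominal losses satisfies

$$\frac{1-e^{-\Lambda\rho}}{\Lambda}\,\mathcal V(f)\ \le\ \mathcal R(\rho;f)\ \le\ \frac{e^{\Lambda\rho}-1}{\Lambda}\,\mathcal V(f)$$

for all $\rho>0$, all $p\in[1,\infty]$, all norms and all dimensions (Theorem 1). Both bounds are attained (Example 2). For an arbitrary smooth positive density and a bounded loss, the upper bound holds with a correction for the local failure of log-concavity (Theorem 2).

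(II) In supervised learning with log-concave features and an $L$-Lipschitz loss, set the penalty weight to $\frac52L\rho$. Then the robust loss of every local minimizer is at most its regularized objective. For classification, least absolute deviations and the newsvendor problem, every global minimizer is within a constant factor of the best possible excess robust loss (Theorem 3). For Euclidean attacks, log-concavity can be replaced by a Lipschitz score or by noise augmentation of any data set (Corollary 1).

(III) For convex losses, training need not converge. Every iterate of the proximal point method started from a constant is minimal, and hence robust (Theorem 4).

These results concern regularization over all measurable predictors, or over all heads on top of linear features, under a distribution with a density. They do not extend to arbitrary parametric classes or to arbitrary approximate minimizers (Example 1).

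### 1.1. Related work

Exact identities between Wasserstein DRO and regularization are known for linear prediction and related models [27, 28]. For general losses, [16] and [5] give first-order expansions. The sandwich theorem of [16] treats $p=1$ and assumes that sufficiently many points can be moved with a gain comparable to the Lipschitz constant. Certificates at a fixed radius use further information, such as a curvature bound [15] or a global growth function [13]. Randomized smoothing [14] needs no such information, but for $\ell_\infty$ attacks it requires noise of order $\rho\sqrt d$ per coordinate [8].

In nonparametric classification, adversarial training is a nonlocal perimeter regularization [9]. Its limit as $\rho\to0$ is studied in [10, 21, 25]. Bungert and Stinson [10] point out that first-order expansions do not relate the minimizers of the two problems. We know of no earlier result showing that minimizers of the local problem are robust at a fixed radius with dimension-free constants.

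Our tools come from geometric analysis. Definition 2 adapts the notion of an almost minimizer of perimeter [22]. For the Euclidean norm, $p=\infty$ and the indicator of a smooth set, our upper bound is the weighted Heintze–Karcher inequality [19, 24]. Related comparisons appear in [12] for crystalline perimeters, and in [23, 18], where the Hopf–Lax semigroup is shown to preserve Laplacian bounds. Lemma 1 uses the Alexandrov–Bakelman–Pucci contact set method; see [11]. The lower bound uses Hopf–Lax smoothing as in [3, 1].

Section 2 fixes the setting. Section 3 compares the Wasserstein regularizer with the variation, first for smooth losses and then for minimal ones. Section 4 gives applications, Section 5 treats training, and Section 6 concludes. All proofs are in the Appendices.

## 2. Wasserstein Distributionally Robust Optimization

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, let $p\in[1,\infty]$ and $\frac1p+\frac1q=1$, and let $\rho>0$. The data space $\mathcal Z\subset\mathbb R^d$ is open and convex. The nominal distribution $\mathbb Q$ has a positive continuous density $\varphi$ on $\mathcal Z$. It is *log-concave* if $\log\varphi$ is concave.

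A *$\rho$-perturbation* is a pair $(z,\tilde z)$ of $\mathcal Z$-valued random variables such that $z\sim\mathbb Q$ and $\|\tilde z-z\|$ has $\mathcal L^p$-norm at most $\rho$. The laws of such $\tilde z$ form the Wasserstein ball in (P). Following [16], the *Wasserstein regularizer* of a Borel function $f\in\mathcal L^1(\mathbb Q)$ is

$$\mathcal R(\rho;f):=\sup\mathbb E[f(\tilde z)-f(z)]=\sup\mathbb E\big[(f(\tilde z)-f(z))_+\big],\tag{1}$$

where the suprema run over $\rho$-perturbations for which the expectation exists. They agree because a move that lowers $f$ can be cancelled.

Unlike the variation, $\mathcal R$ depends on the values of $f$ on null sets. We call a real Borel function $f$ *regular* if

$$\operatorname*{ess\,inf}_Uf\le f(z)\le\operatorname*{ess\,sup}_Uf\qquad\text{for all open }U\subset\mathcal Z\text{ and all }z\in U.$$

This only selects a version of $f$. Any locally essentially bounded function becomes regular when it is clipped between its essential lower and upper limits, and the clipping changes it only on a null set.

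**Notation.** We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\mathbb Q,p}$ for the norm of $\mathcal L^p(\mathbb Q)$. We set

$$\psi(s):=\int_0^1e^{ts}\,dt=\frac{e^s-1}{s}.$$

## 3. Robustness Effect of Variation Regularization

### 3.1. Variation and Minimal Losses

Minimizers may be discontinuous, so we use the weak form of the variation.

**Definition 1 (Variation).** For $f\in\mathcal L^1(\mathbb Q)$,

$$\mathcal V(f):=\sup\Big\{\int f\operatorname{div}X\,dz:\ X\in C_c^\infty(\mathcal Z;\mathbb R^d),\ \big\|\,\|X\|/\varphi\,\big\|_{\mathbb Q,p}\le1\Big\}.\qquad\diamond$$

For weakly differentiable $f$ this equals $\|\,\|\nabla f\|_*\|_{\mathbb Q,q}$, as in [16]. It is the weighted total variation when $q=1$ and the Lipschitz constant of a version of $f$ when $q=\infty$. It is a lower semi-continuous seminorm on $\mathcal L^1(\mathbb Q)$, and clipping $f$ to an interval does not increase it. We refer to [2] for such standard facts.

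A small variation does not by itself imply robustness.

**Example 1.** Let $\mathbb Q=N(0,I_d)$, use the $\ell_\infty$ norm with $p=\infty$, and put $f(z)=1\{\sum_iz_i>\rho d/2\}$. Then

$$\mathcal V(f)\le\sqrt d\,e^{-\rho^2d/8},\qquad \mathcal R(\rho;f)=\mathbb Q\Big\{\Big|\sum_iz_i\Big|\le\rho d/2\Big\}\to1\quad(d\to\infty).$$

If all labels are zero, this $f$ minimizes the regularized absolute loss up to an exponentially small error. Yet its robust error tends to one. ♣

**Definition 2 (Minimal loss).** Let $\Lambda>0$. A function $f\in\mathcal L^1(\mathbb Q)$ with $\mathcal V(f)<\infty$ is *$\Lambda$-minimal* if

$$\mathcal V(f)\le\mathcal V(g)+\Lambda\|g-f\|_{\mathbb Q,1}\qquad\text{for all }g\in\mathcal L^1(\mathbb Q).\qquad\diamond$$

The property is preserved by changing the sign of $f$ or adding a constant. In Example 1, comparison with $g=0$ forces $\Lambda\ge\rho d/2$.

### 3.2. Smooth Losses

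We begin with an inequality that holds for every bounded smooth loss and every density. Call $H:\mathbb R^d\to\mathbb R$ *admissible* if it is smooth and even, $H(0)=0$, and $\epsilon I_d\preceq\nabla^2H\preceq\epsilon^{-1}I_d$ for some $\epsilon>0$. Its convex conjugate $c=H^*$ serves as a transport cost. Put $f^c(z):=\sup_{\tilde z\in\mathbb R^d}\{f(\tilde z)-c(\tilde z-z)\}$.

**Lemma 1.** *Let $H$ be admissible, let $f\in C^2(\mathbb R^d)$ satisfy $\sup f-\inf f\le B<\infty$, and set $v=\nabla H(\nabla f)$. For every Borel function $\omega\ge0$,*

$$\int(f^c-f)\,\omega\,dz\le\int_0^1\!\!\int_{\{c(tv)\le B\}}H(\nabla f)\,e^{-t\operatorname{div}v}\,\omega\big(z-tv(z)\big)\,dz\,dt.\tag{2}$$

*In particular, if $\varphi$ is smooth, positive and log-concave on $\mathbb R^d$, then*

$$\mathbb E_{\mathbb Q}[f^c-f]\le\mathbb E_{\mathbb Q}\Big[H(\nabla f)\,\psi\Big(-\frac{\operatorname{div}(\varphi v)}{\varphi}\Big)\Big].\tag{3}$$

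For instance, take the Euclidean norm and $p=2$, and write $\Delta_{\mathbb Q}f=\Delta f+\langle\nabla\log\varphi,\nabla f\rangle$. Then (3) gives

$$\mathcal R(\rho;f)\le\frac{\rho^2}{2\tau}+\frac\tau2\,\mathbb E_{\mathbb Q}\big[|\nabla f|^2\,\psi(-\tau\Delta_{\mathbb Q}f)\big]\qquad\text{for all }\tau>0.$$

The Hessian of $f$ enters only through its trace. An adversary can beat the first-order prediction only by concentrating probability mass, and the weighted Laplacian limits this concentration. The optimality condition of the regularized problem bounds precisely this Laplacian.

### 3.3. Non-smooth Losses

We can now state the main result.

**Theorem 1 (Sandwich for minimal losses).** *Let $\mathbb Q$ be log-concave and $p\in[1,\infty]$. Every $\Lambda$-minimal function has a regular version, and every such version $f$ satisfies*

$$\psi(-\Lambda\rho)\,\rho\mathcal V(f)\ \le\ \mathcal R(\rho;f)\ \le\ \Big(\frac1p+\frac{\psi(\Lambda\rho)}q\Big)\rho\mathcal V(f)\qquad\text{for all }\rho>0.$$

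*If $p=1$ and $\Lambda\rho\le1$, then $\mathcal R(\rho;f)=\rho\mathcal V(f)$. This identity and the lower bound hold without log-concavity.*

In particular,

$$|\mathcal R(\rho;f)-\rho\mathcal V(f)|\le\Lambda\rho^2\,\mathcal V(f)\qquad\text{whenever }\Lambda\rho\le1.$$

This is the expansion of [16] with a remainder that involves no Hessian bound, no set of kinks and no dimension. The remainder has order $\rho^2$ for every $p$, which is false for general losses when $p<2$ [16].

**Example 2 (Sharpness).** Let $\mathcal Z=(0,\infty)$, $\varphi(z)=e^{-z}$, $p=\infty$, and $f=1\{z>T\}$ with $T\ge\max(\rho,\log2)$. The field $X=\min(e^{-z},1-e^{-z})$ satisfies $0\le X\le\varphi$ and $|X'|=\varphi$ almost everywhere. Using mollifications of $-(X-\epsilon)_+$ in Definition 1, we get for every $g\in\mathcal L^1(\mathbb Q)$

$$\mathcal V(g)\ge-\int gX'\,dz\ge e^{-T}-\|g-f\|_{\mathbb Q,1}.$$

Since $\mathcal V(f)=e^{-T}$, both $f$ and $-f$ are $1$-minimal. Moreover, $\mathcal R(\rho;f)=e^{-T}(e^\rho-1)$ and $\mathcal R(\rho;-f)=e^{-T}(1-e^{-\rho})$. Thus both bounds in Theorem 1 are attained. ♣

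### 3.4. Theory for General Densities

Log-concavity is needed only approximately, near typical points, and at the scale of the attack. For a smooth positive density on $\mathbb R^d$, define the *concavity defect*

$$\kappa_r(z):=\max_{\|\tilde z-z\|\le r}\big\{\log\varphi(z)-\log\varphi(\tilde z)-\langle\nabla\log\varphi(\tilde z),z-\tilde z\rangle\big\}.$$

It is non-negative, and it vanishes when $\varphi$ is log-concave.

**Theorem 2 (General densities).** *Let $\mathcal Z=\mathbb R^d$, $\varphi\in C^\infty$ and $p\in(1,\infty]$. Let $f:\mathbb R^d\to[0,B]$ be regular, $\Lambda$-minimal and non-constant. Put $r=\rho\,\big(pB/(\rho\mathcal V(f))\big)^{1/p}$, with $r=\rho$ when $p=\infty$. Then for every $\kappa\ge0$,*

$$\mathcal R(\rho;f)\le\Big(\frac1p+\frac{e^\kappa\psi(\Lambda\rho)}q\Big)\rho\mathcal V(f)+B\,\mathbb Q\{\kappa_r>\kappa\}.$$

Example 6 below shows that some correction of this kind is necessary.

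## 4. Applications

### 4.1. Supervised Learning

Let $(x,y)$ be a feature and a label, with $x\sim\mathbb Q$. The conditional law of $y$ is arbitrary. A *predictor* is a $\mathbb Q$-integrable Borel function $h$ from $\mathcal Z$ to a closed interval $\mathcal U$. For a measurable loss $\ell\ge0$, define

$$\mathcal L(h):=\mathbb E[\ell(h(x),y)],\qquad\mathcal A(\rho;h):=\sup\mathbb E[\ell(h(\tilde x),y)],\qquad J_\lambda(h):=\mathcal L(h)+\lambda\mathcal V(h).$$

The supremum is over $\rho$-perturbations $(x,\tilde x)$, which may depend on $y$. Thus $\mathcal A$ is the objective of (P) when labels cannot be transported. Let $\mathcal L^*$ and $\mathcal A^*(\rho)$ be the infima of $\mathcal L$ and $\mathcal A(\rho;\cdot)$ over all predictors.

**Assumption 1 (Lipschitz loss).** *The function $\ell(\cdot,y)$ is $L$-Lipschitz for every $y$, and $\mathcal L$ is finite on constants.*

**Assumption 2 (Steep loss).** *There is $a>0$ such that for each $(u,y)$, some sign $s\in\{\pm1\}$ satisfies $\ell(u+st,y)\ge\ell(u,y)+at$ for all $t\ge0$ with $u+st\in\mathcal U$.*

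Assumption 2 holds for convex losses whose slope has modulus at least $a$ almost everywhere. For such losses and smooth $h$, the variation of $\ell(h(x),y)$ used in [16] lies between $a\mathcal V(h)$ and $L\mathcal V(h)$.

Local minimizers of $J_\lambda$ are understood in the topology of $\mathcal L^1(\mathbb Q)$ and are required to have finite objective. When $\mathcal U$ is bounded, a global minimizer exists by compactness and lower semi-continuity.

**Theorem 3 (Solutions of (V) solve (P)).** *Let $p\in[1,\infty]$ and $\lambda>0$, and suppose Assumption 1 holds.*

(I) *Every local minimizer $h$ of $J_\lambda$ is $(L/\lambda)$-minimal. If $\mathbb Q$ is log-concave and $\lambda\ge\frac52L\rho$, then its regular versions satisfy*
$$\mathcal A(\rho;h)\le J_\lambda(h).$$

(II) *Under Assumption 2, and without log-concavity,*
$$\inf J_\lambda-\mathcal L^*\le\Big(1+\frac{\lambda}{a\rho}\Big)\big(\mathcal A^*(\rho)-\mathcal L^*\big).$$

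(III) *Hence, if $\mathbb Q$ is log-concave, Assumption 2 holds and $\lambda=\frac52L\rho$, then every regular global minimizer $h$ of $J_\lambda$ satisfies*
$$\mathcal A(\rho;h)-\mathcal L^*\le\Big(1+\frac{5L}{2a}\Big)\big(\mathcal A^*(\rho)-\mathcal L^*\big).$$

The guarantee applies to the minimizer itself, with no smoothing at test time. Part (I) needs no convexity. The factor in part (III) multiplies only the excess over the Bayes risk, so label noise is not amplified.

### 4.2. Classification, Newsvendor and Multi-index Models

In the next three examples $\mathbb Q$ is log-concave.

**Example 3 (Binary classification).** Let $\mathcal U=[0,1]$, $y\in\{0,1\}$ and $\ell(u,y)=|u-y|$, the error probability of a randomized classifier. Then $a=L=1$ and the factor in Theorem 3(III) is $7/2$. In particular, consider minimizing the classification error plus $\frac52\rho\,\mathbb E\|\nabla h\|_1$. Every regular minimizer has excess error at most $7/2$ times the optimum against $\ell_\infty$ attacks of size $\rho$, in every dimension. The same factor holds for least absolute deviations. ♣

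**Example 4 (Feature-based newsvendor).** Let $\ell(u,y)=c_h(u-y)_++c_b(y-u)_+$, where the demand $y$ has finite mean. Theorem 3 applies with $L=\max(c_h,c_b)$ and $a=\min(c_h,c_b)>0$. Up to a factor that depends only on the cost ratio, the regularized ordering policy is optimal against Wasserstein shifts of the features. ♣

**Example 5 (Multi-index models).** Let $h(x)=g(Wx)$, where $W\in\mathbb R^{m\times d}$ has rank $m$ and may have been learned in any way. The law of $Wx$ is log-concave [26]. Equip $\mathbb R^m$ with the norm $u\mapsto\min\{\|x\|:Wx=u\}$. Its dual is $\xi\mapsto\|W^\top\xi\|_*$, so the variation of a smooth $g$ equals that of $h$. Since $W$ maps $\rho$-perturbations to $\rho$-perturbations, Theorem 3(I) on $\mathbb R^m$ certifies $h$ whenever the head $g$ is locally optimal for the given $W$. ♣

### 4.3. Beyond Log-concave Data

**Corollary 1.** *Use the loss of Example 3, the Euclidean norm, $p=\infty$ and $\lambda=4\rho$. Suppose one of the following holds.*

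(I) *The density $\varphi$ is smooth and positive on $\mathbb R^d$, $\nabla^2\log\varphi\preceq KI_d$ and $\rho\le K^{-1/2}$. In this case put $\delta=0$.*

(II) *The pair $(x,y)$ is obtained by drawing $(x_i,y_i)$ uniformly from an arbitrary data set of size $n$ and adding $N(0,\sigma^2I_d)$ noise to $x_i$. Moreover, $\rho\le\sigma/\big(10\sqrt{\log(n/\delta)}\big)$ for some $\delta\in(0,1/e]$.*

*Then every regular minimizer $h$ of $J_\lambda$ satisfies*

$$\mathcal A(\rho;h)\le J_\lambda(h)+2\delta\le\mathcal L^*+5\big(\mathcal A^*(\rho)-\mathcal L^*\big)+2\delta.$$

For other norms, even two Gaussian components can defeat variation regularization.

**Example 6.** Use the same loss, the $\ell_\infty$ norm and $p=\infty$. Let the two classes be equally likely, with laws $N(\pm\rho\mathbf 1,I_d)$. The adversary can move both to $N(0,I_d)$, so $\mathcal A^*(\rho)=1/2$. The halfspace $\{\sum_ix_i>0\}$ shows that $\inf J_\lambda\le(1+\lambda\sqrt d)e^{-\rho^2d/2}$. Thus, for any fixed $\lambda$ and $\rho$, the certificate in Theorem 3(I) fails once $d$ is large. ♣

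## 5. Robustness Guarantees during Training

By Example 1, a nearly optimal objective value does not imply robustness. One might therefore suspect that Theorem 3 is lost when training stops early. This does not happen for the implicit form of gradient descent in function space. We use the penalty $\mathcal V^q$, which for $p=2$ is the usual mean squared gradient norm.

**Theorem 4.** *Let $p\in(1,\infty]$, and let $\ell(\cdot,y)$ be convex and satisfy Assumption 1. Fix a constant predictor $h_0$ and any step size $\eta>0$, and define*

$$h_k:=\arg\min_h\Big\{\mathcal L(h)+\lambda\mathcal V(h)^q+\frac1{2\eta}\|h-h_{k-1}\|_{\mathbb Q,2}^2\Big\},\qquad k\ge1.$$

*Then every non-constant $h_k$ is $\Lambda_k$-minimal with $\Lambda_k=2L/\big(q\lambda\mathcal V(h_k)^{q-1}\big)$. In particular, if $\mathbb Q$ is log-concave, $p=\infty$ and $\lambda\ge5L\rho$, then the regular versions satisfy $\mathcal A(\rho;h_k)\le J_\lambda(h_k)$ for all $k$.*

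## 6. Conclusion

The variation can be a very poor estimate of the Wasserstein regularizer of a general loss. For the functions that variation regularization produces, it is accurate up to dimension-free constants, provided the data are nearly log-concave at the scale of the attack. Thus (V) is a provable surrogate for (P) at a fixed radius. It remains open which finite network architectures inherit this property, and whether it extends to vector-valued predictors.

# Proofs of Statements

## Appendix EC.1: Auxiliary Results

The first two lemmas do not use log-concavity. For $p<\infty$, a *dual pair* $(c,\Gamma)$ consists of $c=\gamma\|\cdot\|^p$ and $\Gamma=\gamma\rho^p$ for some $\gamma\ge0$. For $p=\infty$, it consists of $\Gamma=0$ and the function $c$ that is $0$ on $\{\|v\|<\rho\}$ and $+\infty$ elsewhere.

The next lemma is the known strong duality [7, 17]. We include a proof because $h$ is only Borel.

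**Lemma EC.1.** *Let $\ell$ be real-valued and uniformly Lipschitz in its first argument, and let $\ell(h(x),y)$ be integrable. If $\mathcal A(\rho;h)<\infty$, then some dual pair satisfies*

$$\Gamma+\mathbb E[S(x,y)]\le\mathcal A(\rho;h),\qquad S(x,y):=\sup_{\tilde x\in\mathcal Z}\{\ell(h(\tilde x),y)-c(\tilde x-x)\}.$$

*Proof.* For $p<\infty$, let $U(s)$ be the largest expected loss subject to $\mathbb E\|\tilde x-x\|^p\le s$. It is non-decreasing, and mixing couplings shows that it is concave. It is finite at $0$ and $\rho^p$, hence everywhere. Let $\gamma\ge0$ be a supergradient at $\rho^p$. Then every coupling with finite cost satisfies

$$\Gamma+\mathbb E[\ell(h(\tilde x),y)-c(\tilde x-x)]\le\mathcal A(\rho;h).$$

For $p=\infty$ this inequality is immediate.

Take a sequence $(x_i,h(x_i))$ that is dense in the graph of $h$. Choose $\tilde x$ to maximize the integrand among $x$ and those $x_i$ with $i\le m$ and $\|x_i-x\|\le m$. Since $c$ is continuous on its open domain, the integrand increases to $S$ as $m\to\infty$. Monotone convergence finishes the proof. □

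Given a dual pair and a Borel function $f\in\mathcal L^1(\mathbb Q)$, define for $t\in(0,1]$

$$f_t(z):=\sup_{\tilde z\in\mathcal Z}\Big\{f(\tilde z)-t\,c\Big(\frac{\tilde z-z}t\Big)\Big\},\qquad F(t):=t\Gamma+\mathbb E_{\mathbb Q}[f_t-f].\tag{EC.1}$$

The map $(t,z)\mapsto f_t(z)$ is lower semi-continuous, and $f_t\ge f$.

**Lemma EC.2.** *Suppose $f_1\in\mathcal L^1(\mathbb Q)$. Then $f_t$ and $F$ are non-decreasing in $t$. For each probability density $\pi\in C_c^1(0,1)$, the function $g=\int_0^1f_t\,\pi(t)\,dt$ satisfies*

$$\rho\mathcal V(g)\le-\int_0^1F\pi'\,dt\le F(1)\max\pi.$$

*Proof.* Convexity of $c$ gives

$$(t+\epsilon)\,c\Big(\frac{\tilde z-z}{t+\epsilon}\Big)\le t\,c\Big(\frac{\tilde z-z-\epsilon v}t\Big)+\epsilon c(v).$$

Hence $f_t(z+\epsilon v)\le f_{t+\epsilon}(z)+\epsilon c(v)$, and $v=0$ gives monotonicity. For small $\epsilon$ it follows that

$$\frac{g(z+\epsilon v)-g(z)}\epsilon\le c(v)+\int_0^1f_t(z)\,\frac{\pi(t-\epsilon)-\pi(t)}\epsilon\,dt.$$

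Since $f\le f_t\le f_1$, the last integral converges in $\mathcal L^1(\mathbb Q)$ to $G:=-\int f_t\pi'\,dt$. Thus $\partial_vg\le c(v)+G$ in the sense of distributions whenever $c(v)<\infty$. Using both $v$ and $-v$, we see that $g$ is weakly differentiable. Using countably many $v$, we see that almost everywhere $\langle\nabla g,v\rangle\le c(v)+G$ for all $v$.

Now take $v=-sX/\varphi$, with $0<s<\rho$ and $X$ as in Definition 1, and integrate against $\mathbb Q$:

$$s\int g\operatorname{div}X\,dz\le\Gamma+\mathbb E_{\mathbb Q}[G]=-\int_0^1F\pi'\,dt.$$

This proves the first inequality. The second follows from $-\int F\pi'\,dt=\int\pi\,dF$ and $F\ge0$. □

**Lemma EC.3.** *Let $q<\infty$ and $\mathcal V(f)<\infty$. Suppose that $\mathbb Q$ is log-concave or that $\mathcal Z=\mathbb R^d$. Then there are $f^j\in C_c^\infty(\mathbb R^d)$ with $f^j\to f$ in $\mathcal L^1(\mathbb Q)$ and $\limsup_j\mathcal V(f^j)\le\mathcal V(f)$. If $0\le f\le B$, the same can be required of $f^j$.*

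*Proof.* Clipping does not increase $\mathcal V$, and multiplying a bounded function by a smooth cutoff at scale $R$ increases $\mathcal V$ by $O(1/R)$. So we may assume that $f$ is bounded and has bounded support. Extend it by zero outside $\mathcal Z$. Fix a probability density $\chi\in C_c^\infty(\mathcal Z)$, and for $\theta\in(\frac12,1)$ put

$$f^\theta(z):=\int f\big(\theta z+(1-\theta)\zeta\big)\chi(\zeta)\,d\zeta.$$

These functions are smooth, have a common bounded support, and converge to $f$ in $\mathcal L^1(\mathbb Q)$ as $\theta\to1$.

There are constants $m_\theta\to1$ with $\varphi(z)\le m_\theta\,\varphi(\theta z+(1-\theta)\zeta)$ for all $\zeta\in\operatorname{supp}\chi$ and all $z$ in a given bounded subset of $\mathcal Z$. When $\mathcal Z=\mathbb R^d$ this follows from continuity. In the log-concave case $\varphi$ is bounded, and $m_\theta=(\sup\varphi/\min_{\operatorname{supp}\chi}\varphi)^{1-\theta}$ works.

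By a change of variables, each function $z\mapsto f(\theta z+(1-\theta)\zeta)$ has variation at most $(\theta^{q-d}m_\theta)^{1/q}\mathcal V(f)$. So does their average $f^\theta$. □

## Appendix EC.2: Proofs for Section 3

### EC.2.1. Proof of Lemma 1

The cost $c$ is also admissible, and $\nabla c$ is the inverse of $\nabla H$. Define $f_t$ by (EC.1) with this cost and with the supremum over $\mathbb R^d$, so that $f_1=f^c$. The supremum is attained.

Let $\zeta$ be a maximizer for $f_t(z)$. The first-order condition reads

$$z=T_t(\zeta):=\zeta-tv(\zeta).$$

Comparing $\zeta$ with the candidate $z$ and using convexity gives $c(tv(\zeta))\le t\,c(v(\zeta))\le B$.

Put $M=\nabla^2H(\nabla f(\zeta))$. The second-order condition is $\nabla^2f(\zeta)\preceq(tM)^{-1}$. Hence $\nabla T_t(\zeta)=I_d-tM\nabla^2f(\zeta)$ is similar to the positive semi-definite matrix $I_d-tM^{1/2}\nabla^2f(\zeta)M^{1/2}$. Applying $s\le e^{s-1}$ to its eigenvalues yields

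$$0\le\det\nabla T_t(\zeta)\le e^{-t\operatorname{div}v(\zeta)}.\tag{EC.2}$$

For fixed $z$, the maximizers lie in a compact set and tend to $z$ as $t\to0$. Thus $t\mapsto f_t(z)$ is non-decreasing, locally Lipschitz on $(0,1]$, and tends to $f(z)$ as $t\to0$. Therefore

$$f^c(z)-f(z)=\int_0^1\partial_tf_t(z)\,dt,$$

where the derivative is set to zero if it does not exist. If it exists at $t\in(0,1)$, it equals the derivative of $s\mapsto f(\zeta)-s\,c((\zeta-z)/s)$, which touches $f_s(z)$ from below at $s=t$. That derivative is

$$\langle\nabla c(v(\zeta)),v(\zeta)\rangle-c(v(\zeta))=H(\nabla f(\zeta)).$$

Let $C_t$ be the closed set of points $\zeta$ that are maximizers for $f_t(T_t(\zeta))$. Then $T_t(C_t)=\mathbb R^d$ and $C_t\subset\{c(tv)\le B\}$. The area formula and (EC.2) give

$$\int\omega\,\partial_tf_t\,dz\le\int_{C_t}(\omega\,\partial_tf_t)(T_t\zeta)\det\nabla T_t(\zeta)\,d\zeta\le\int_{C_t}\omega(T_t\zeta)\,H(\nabla f)\,e^{-t\operatorname{div}v}\,d\zeta.$$

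Integrating over $t$ proves (2). For (3), take $\omega=\varphi$ and use $\varphi(z-tv)\le\varphi(z)e^{-t\langle\nabla\log\varphi(z),v\rangle}$. □

### EC.2.2. Upper Bounds in Theorems 1 and 2

Write $V=\mathcal V(f)$. If $V=0$, the regular version of $f$ is constant. If $p=1$, it is $V$-Lipschitz, so $\mathcal R(\rho;f)\le\rho V$. Assume from now on that $p>1$ and $V>0$, and set

$$H(\xi):=\frac\rho qV^{1-q}\|\xi\|_*^q,\qquad\mathcal E(g):=\frac\rho qV^{1-q}\mathcal V(g)^q,\qquad c:=H^*.$$

For $p<\infty$ we have $c(v)=V\|v\|^p/(p\rho^{p-1})$. For $p=\infty$, $c$ is $0$ on $\{\|v\|\le\rho\}$ and $+\infty$ elsewhere. Note that $\mathcal E(f)=\rho V/q$. Convexity of $s\mapsto s^q$ and minimality of $f$ give

$$\mathcal E(g)\ge\mathcal E(f)+\rho(\mathcal V(g)-V)\ge\mathcal E(f)-\Lambda\rho\|g-f\|_{\mathbb Q,1}.\tag{EC.3}$$

Define the adversary's net gain

$$Dg(z):=\operatorname*{ess\,sup}_{\tilde z\in\mathcal Z}\big(g(\tilde z)-g(z)-c(\tilde z-z)\big)_+.$$

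For Theorem 1 put $w\equiv1$. For Theorem 2 fix $r'>r$ and put $w=e^{-\kappa_{r'}}$.

**Lemma EC.4.** *Let $b>0$ and $u\in C_c^\infty(\mathbb R^d)$, with $0\le u\le B$ in the setting of Theorem 2. There is a bounded function $g$ on $\mathcal Z$ such that*

$$\mathcal E(g)+b\|g-u\|_{\mathbb Q,1}\le\mathcal E(u),\qquad\mathbb E_{\mathbb Q}[w\,Dg]\le\psi(b)\,\mathcal E(u).$$

*Proof.* *Step 1: smooth data.* Choose admissible functions $H_k\to H$ locally uniformly. To do so, take the Moreau envelope of $H$ with parameter $1/k$, mollify it with an even kernel at scale $1/k$, add $|\xi|^2/(2k)$, and subtract the value at $0$. The conjugates $c_k=H_k^*$ have two properties.

First, $c_k\to c$ locally uniformly on the interior of the domain of $c$. Indeed, for $v$ in that interior, $\langle v,\xi\rangle-H(\xi)$ is negative on a large sphere. For large $k$ so is the concave function $\langle v,\xi\rangle-H_k(\xi)$, which vanishes at $0$. Both maxima are therefore attained inside the sphere, where convergence is uniform. This gives pointwise convergence, which is locally uniform by convexity.

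Second, in the setting of Theorem 2, $\{c_k\le B\}\subset\{\|v\|\le r'\}$ for large $k$. Indeed, $c>B$ on $\{\|v\|=r'\}$, and this remains true when the supremum defining $c$ is restricted to a large ball. Hence $c_k>B$ on that sphere for large $k$, and outside it by convexity.

For Theorem 2 let $\varphi_k=\varphi$. For Theorem 1 let $\varphi_k$ be the convolution of $\varphi$ with $N(0,I_d/k)$, which is smooth, positive and log-concave on $\mathbb R^d$ [26]. In both cases $\varphi_k\to\varphi$ in $\mathcal L^1(dz)$ and locally uniformly on $\mathcal Z$. For large $k$, log-concavity or the definition of $\kappa_{r'}$ gives

$$(w\varphi_k)(z-v)\le\varphi_k(z)\,e^{-\langle\nabla\log\varphi_k(z),v\rangle}\qquad\text{whenever }c_k(v)\le\max u-\min u.\tag{EC.4}$$

*Step 2: a smooth variational problem.* Let $\beta_k(s)=\sqrt{s^2+k^{-2}}-k^{-1}$, and minimize

$$\mathcal G_k(g):=\int_{\mathbb R^d}\big[H_k(\nabla g)+b\,\beta_k(g-u)\big]\varphi_k\,dz$$

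over $W^{1,2}_{\rm loc}(\mathbb R^d)$. Clipping to $[\min u,\max u]$ does not increase $\mathcal G_k$, so the direct method gives a minimizer $g_k$ with values in this interval. It satisfies $\mathcal G_k(g_k)\le\mathcal G_k(u)$, and $\mathcal G_k(u)\to\mathcal E(u)$. It is a weak solution of

$$\operatorname{div}\big(\varphi_k\nabla H_k(\nabla g_k)\big)=b\,\beta_k'(g_k-u)\,\varphi_k.$$

This equation is locally uniformly elliptic, with smooth data and a bounded right-hand side. Bounded weak solutions of such equations are smooth, by the De Giorgi–Nash and Schauder theories [20, Chapter 4].

Apply (2) to $g_k$ with $\omega=w\varphi_k$. By (EC.4), the equation, and $|\beta_k'|\le1$,

$$\int(g_k^{c_k}-g_k)\,w\varphi_k\,dz\le\psi(b)\int H_k(\nabla g_k)\,\varphi_k\,dz\le\psi(b)\,\mathcal G_k(u).\tag{EC.5}$$

*Step 3: passage to the limit.* By convexity, there is $\epsilon>0$ with $H_k(\xi)\ge\epsilon(|\xi|-1)$ for all large $k$. So $(g_k)$ is bounded in $W^{1,1}_{\rm loc}(\mathcal Z)$, and a subsequence converges almost everywhere on $\mathcal Z$ to a bounded function $g$.

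The boundary of the domain of $c$ is a null set. Hence $Dg\le\liminf_k(g_k^{c_k}-g_k)$ almost everywhere. Fatou's lemma and (EC.5) give the second claim.

Let $X$ be as in Definition 1 and let $s>0$, with $s<\rho$ if $p=\infty$. Young's inequality and integration by parts give

$$\int H_k(\nabla g_k)\varphi_k\,dz\ge s\int g_k\operatorname{div}X\,dz-\int c_k(sX/\varphi_k)\varphi_k\,dz.$$

The right-hand side converges to $s\int g\operatorname{div}X\,dz-\mathbb E_{\mathbb Q}[c(sX/\varphi)]$. Optimizing over $X$ and $s$ shows that $\liminf_k\int H_k(\nabla g_k)\varphi_k\,dz\ge\mathcal E(g)$. Applying Fatou's lemma to the other term of $\mathcal G_k(g_k)$ gives the first claim. □

*Proof of the upper bounds.* Fix $b>\Lambda\rho$. Take $f^j$ from Lemma EC.3, and let $g^j$ be given by Lemma EC.4 with $u=f^j$. By (EC.3) and the triangle inequality,

$$(b-\Lambda\rho)\|g^j-f^j\|_{\mathbb Q,1}\le\mathcal E(f^j)-\mathcal E(f)+\Lambda\rho\|f^j-f\|_{\mathbb Q,1}.$$

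The right-hand side has non-positive limit superior. Hence $g^j\to f$ in $\mathcal L^1(\mathbb Q)$, and almost everywhere along a subsequence. Along this subsequence $Df\le\liminf_jDg^j$ almost everywhere. Applying Fatou's lemma and then letting $b\downarrow\Lambda\rho$, we obtain

$$\mathbb E_{\mathbb Q}[w\,Df]\le\psi(\Lambda\rho)\,\rho V/q.\tag{EC.6}$$

In Theorem 2 we may let $r'\downarrow r$, so (EC.6) holds with $w=e^{-\kappa_r}$.

In particular $Df<\infty$ almost everywhere, and the same holds for $-f$ in the setting of Theorem 1. So $f$ is locally essentially bounded and has a regular version. Let $f$ be regular from now on.

If $p<\infty$, regularity of $f$ and continuity of $c$ give, for all $z,\tilde z\in\mathcal Z$,

$$f(\tilde z)-f(z)\le c(\tilde z-z)+Df(z).\tag{EC.7}$$

If $p=\infty$, regularity gives (EC.7) for $\|\tilde z-z\|<\rho$. To include the sphere, replace $Df$ by the decreasing limit of the functions $Df$ formed with radii $\rho'\downarrow\rho$. This limit satisfies (EC.7) everywhere, and it satisfies (EC.6) by monotone convergence.

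Taking expectations in (EC.7) over a $\rho$-perturbation yields

$$\mathcal R(\rho;f)\le\rho V/p+\mathbb E_{\mathbb Q}[Df].$$

Together with (EC.6), this is the upper bound of Theorem 1. For Theorem 2, use in addition $Df\le e^\kappa w\,Df+B\,1\{\kappa_r>\kappa\}$. □

### EC.2.3. Lower Bound in Theorem 1

We may assume $\mathcal R(\rho;f)<\infty$. Lemma EC.1 with $\ell(u,y)=u$ gives a dual pair for which $F(1)\le\mathcal R(\rho;f)$. Put $\alpha=\Lambda\rho$, and let $\pi$ and $g$ be as in Lemma EC.2. Since $\|g-f\|_{\mathbb Q,1}\le\int F\pi\,dt$, minimality gives

$$\rho\mathcal V(f)\le\rho\mathcal V(g)+\alpha\|g-f\|_{\mathbb Q,1}\le\int_0^1F\,(\alpha\pi-\pi')\,dt.$$

As $\pi$ is arbitrary, $(e^{\alpha t}F)'\ge e^{\alpha t}\rho\mathcal V(f)$ in the sense of distributions on $(0,1)$. Since $F$ is non-negative and non-decreasing, it follows that $e^\alpha F(1)\ge\psi(\alpha)\rho\mathcal V(f)$. The lower bound follows from $e^{-\alpha}\psi(\alpha)=\psi(-\alpha)$.

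If $p=1$, then $f_1$ is $\gamma$-Lipschitz. For $\alpha\le1$, minimality therefore gives

$$\rho\mathcal V(f)\le\gamma\rho+\alpha\,\mathbb E_{\mathbb Q}[f_1-f]\le F(1)\le\mathcal R(\rho;f).$$

This matches the upper bound. □

## Appendix EC.3: Proofs for Section 4

*Proof of Theorem 3.* (I) Let $g$ be a predictor with finite variation. Compare $h$ with $h+t(g-h)$ for small $t>0$. Convexity of $\mathcal V$ and Assumption 1 give

$$\lambda\mathcal V(h)\le\lambda(1-t)\mathcal V(h)+\lambda t\,\mathcal V(g)+Lt\|g-h\|_{\mathbb Q,1}.$$

Rearranging gives the inequality of Definition 2 with $\Lambda=L/\lambda$. It extends to all $g\in\mathcal L^1(\mathbb Q)$ by clipping $g$ to $\mathcal U$.

By Assumption 1 and (1), every predictor satisfies

$$\mathcal A(\rho;h)\le\mathcal L(h)+L\,\mathcal R(\rho;h)+L\,\mathcal R(\rho;-h).\tag{EC.8}$$

If $\lambda\ge\frac52L\rho$, then $\Lambda\rho\le\frac25$. By Theorem 1, the last two terms sum to at most $2\psi(\frac25)L\rho\,\mathcal V(h)$. This is at most $\lambda\mathcal V(h)$, because $2\psi(\frac25)<2.46$.

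(II) Let $h$ be any predictor with $\mathcal A(\rho;h)<\infty$, and put $\Delta=\mathcal A(\rho;h)-\mathcal L^*$. Take $(c,\Gamma)$ and $S$ from Lemma EC.1. Using the dual pair $(c/a,\Gamma/a)$ in (EC.1), define $h_t^+=h_t$ and $h_t^-=-(-h)_t$, and write $h^\pm=h_1^\pm$. Then $\inf\mathcal U\le h^-\le h\le h^+\le\sup\mathcal U$. We claim that for every real $u\in[h^-(x),h^+(x)]$,

$$S(x,y)\ge\ell(u,y)+a\min\big(h^+(x)-u,\ u-h^-(x)\big).\tag{EC.9}$$

If $h^-(x)=h^+(x)$, take $\tilde x=x$. Otherwise, by continuity of $\ell$, it suffices to treat interior $u$. Suppose the sign in Assumption 2 is $+1$. Every $\tilde x$ with $h(\tilde x)-c(\tilde x-x)/a>u$ has $h(\tilde x)>u$, so

$$\ell(h(\tilde x),y)-c(\tilde x-x)\ge\ell(u,y)+a\big(h(\tilde x)-c(\tilde x-x)/a-u\big).$$

The supremum of the right-hand side over these $\tilde x$ is $\ell(u,y)+a(h^+(x)-u)$. The other sign is symmetric, and (EC.9) follows.

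Since $\ell\ge0$, (EC.9) implies $h^+-h^-\le2S/a$, so $h^\pm$ are integrable. Taking $u=(h^++h^-)/2$ and integrating gives

$$\Gamma+\tfrac a2\,\mathbb E_{\mathbb Q}[h^+-h^-]\le\Delta.$$

Choose a probability density $\pi\in C_c^1(0,1)$ with $\pi\le1+\epsilon$, and put $g=\frac12\int(h_t^++h_t^-)\pi(t)\,dt$. Since $h^-\le g\le h^+$, (EC.9) gives $\mathcal L(g)\le\mathcal A(\rho;h)$. Lemma EC.2, applied to $h$ and $-h$, gives

$$\rho\mathcal V(g)\le(1+\epsilon)\big(\Gamma/a+\tfrac12\mathbb E_{\mathbb Q}[h^+-h^-]\big)\le(1+\epsilon)\Delta/a.$$

Thus $J_\lambda(g)-\mathcal L^*\le\big(1+(1+\epsilon)\lambda/(a\rho)\big)\Delta$. Let $\epsilon\to0$ and take the infimum over $h$.

(III) Combine (I) and (II). □

*Proof of Corollary 1.* We first show that $\mathbb Q\{\kappa_\rho>\frac12\}\le\delta$. In case (I), Taylor's theorem gives $\kappa_\rho\le K\rho^2/2\le\frac12$.

In case (II), put $N=\log(n/\delta)\ge1$. Condition on $i$, write $x=x_i+\sigma\xi$, and set $r_j=|x_j-x_i|/\sigma$. By a union bound, with probability at least $1-\delta$ we have $\langle\xi,x_j-x_i\rangle\le\sqrt{2N}\,|x_j-x_i|$ for all $j$.

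On this event, let $|\tilde x-x|\le\rho$, and let $\mu_j$ be the posterior probability of component $j$ at $\tilde x$. Then

$$\mu_j\le\mu_j/\mu_i\le\exp\big(-r_j^2/2+(\sqrt{2N}+\rho/\sigma)r_j\big).$$

If $r_j\ge10\sqrt N$, this gives $\mu_jr_j^2\le r_j^2e^{-r_j^2/4}\le e^{-N}\le1/n$. Hence $\sum_j\mu_jr_j^2\le100N+1$, and

$$\nabla^2\log\varphi(\tilde x)=\sigma^{-4}\operatorname{Cov}_{j\sim\mu}(x_j)-\sigma^{-2}I_d\preceq100N\sigma^{-2}I_d.$$

Therefore $\kappa_\rho(x)\le50N\rho^2/\sigma^2\le\frac12$.

By Theorem 3(I), $h$ is $1/(4\rho)$-minimal. Apply Theorem 2 to $h$ and $1-h$ with $B=1$ and $\kappa=\frac12$; a constant $h$ needs no argument. Since $2e^{1/2}\psi(\frac14)<4$, (EC.8) gives the first inequality. The second is Theorem 3(II). □

## Appendix EC.4: Proofs for Section 5

*Proof of Theorem 4.* The objective defining $h_k$ is strongly convex and lower semi-continuous on $\mathcal L^2(\mathbb Q)$, so it has a unique minimizer $\Pi(h_{k-1})$. We first show that $\Pi$ is non-expansive in $\mathcal L^\infty(\mathbb Q)$, by the classical truncation argument [6].

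Suppose $f\le f'+s$ for a constant $s\ge0$. Put $h=\Pi f$, $h'=\Pi f'$ and $e=(h-h'-s)_+$. Replace the pair $(h,h')$ by

$$h-e=\min(h,h'+s),\qquad h'+e=\max(h,h'+s)-s.$$

Both new functions lie between $h$ and $h'$, so they are predictors. The sum of the two values of $\mathcal L$ does not increase, by convexity of $\ell$. The sum of the two values of $\mathcal V^q$ does not increase, by the lattice inequality for Sobolev and BV functions [2]. The sum of the quadratic terms changes by

$$\eta^{-1}\mathbb E_{\mathbb Q}[e\,(f-f'-s)]\le0.$$

Uniqueness of the minimizers forces $e=0$, which proves non-expansiveness.

Clipping $h_1$ to $[h_0-\eta L,h_0+\eta L]$ does not increase its objective, so $\|h_1-h_0\|_{\mathbb Q,\infty}\le\eta L$. Hence $\|h_k-h_{k-1}\|_{\mathbb Q,\infty}\le\eta L$ for all $k$.

Let $g$ be a bounded predictor with finite variation, and compare $h_k$ with $h_k+t(g-h_k)$. The loss term and the quadratic term each increase by at most $Lt\|g-h_k\|_{\mathbb Q,1}+O(t^2)$. Therefore

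$$\lambda\mathcal V(h_k)^q\le\lambda\big((1-t)\mathcal V(h_k)+t\mathcal V(g)\big)^q+2Lt\|g-h_k\|_{\mathbb Q,1}+O(t^2).$$

Differentiating at $t=0$ gives $\mathcal V(h_k)\le\mathcal V(g)+\Lambda_k\|g-h_k\|_{\mathbb Q,1}$. Since $h_k$ is bounded, clipping extends this to all $g\in\mathcal L^1(\mathbb Q)$.

Finally, if $p=\infty$ and $\lambda\ge5L\rho$, then $\Lambda_k\rho\le\frac25$. The certificate follows from Theorem 1 and (EC.8) as before. □
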